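\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\EE}{{\mathsf E}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\re}{{\rm Re}\,}

\begin{document}

\title{On the limits of the exponentially modified Erlang characterization as the number of stages grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If $X_1,\ldots,X_{n+1}$ are independent copies of $X\ge0$ and $X_1+\cdots+X_n+wX_{n+1}$ has the corresponding exponentially modified Erlang distribution, then $X$ is exponential. We ask how far from exponential $X$ can be, in Kolmogorov distance, when the sum has this distribution only up to an error $\eps$ in total variation. For $n\ge2$, $w>0$ and $\eps\le(n+w)^{-5}$ we construct examples and prove an upper bound. The two agree up to absolute constants, apart from a factor $(\log(1/\eps))^{4/(n+1)}$ when $w$ lies in a subinterval of $(1,3/2)$ that shrinks as $n$ grows. For fixed $w$, fixed $k\ge6$ and large $n$, an error $n^{-k}$ permits a deviation of order $k^{-1/2}$. We also find the minimax separation rate for testing exponentiality of the stages from $m$ observed sums, when $(n+w)^{25}\le m\le e^n$.
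\end{abstract}

\noindent{\bf Keywords:} characterizations, exponential distribution, exponentially modified Erlang distribution, minimax testing

\section{Introduction and main results}

A process that spends independent exponential times in several successive stages has a {\it hypoexponential} total duration. Often only the total is recorded, and exponentiality of the stages is an assumption of the model. Characterization theorems tell us when this assumption can be read off from the total.

Let $X_1,X_2,\ldots$ be independent copies of a non-negative random variable $X$. Arnold and Villase\~nor \cite{AV} characterized the exponential distribution by means of $X_1+X_2/2$. Yanev \cite{Y20} treated linear forms with distinct positive coefficients, and Rastegar and Roitershtein \cite{RR} allowed both signs under an extra condition. Repeated coefficients were taken up by Yanev \cite{Y22}, who considered
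\[
S=X_1+\cdots+X_n+wX_{n+1},\qquad w>0 .
\]
For exponential $X$ and $w\ne1$, this sum has the {\it exponentially modified Erlang (EME) distribution}. The theorem of \cite{Y22} states that, for $w\neq 1$ and absolutely continuous $X$ satisfying Cram\'er's condition ($\EE e^{tX}<\infty$ for some $t>0$),
\be\label{char}
X\sim{\rm Exp}(\lambda)\quad\mbox{iff}\quad S\sim{\rm HypoE}(\lambda,\ldots,\lambda,\lambda/w).
\ee
It is suggested there that (\ref{char}) be used for testing goodness of fit. Data, however, determine the law of $S$ only approximately.

{\it How much of (\ref{char}) survives if the law of $S$ is known up to an error $\eps$, and how does the answer depend on $n$ and $w$?}

The recovery of identically distributed summands from their sum has been studied for a fixed number of summands. Prokhorov and Ushakov \cite{PU} gave conditions for uniqueness and stability, Bobkov, Chistyakov and G\"otze \cite{BCG} examined the normal case, and Duval and Kappus \cite{DK} studied density estimation from grouped data. Our concern is the dependence on $n$ and $w$. We know of no earlier bound that is sharp uniformly in the number of summands.

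By scaling, take $\lambda=1$. Let $Z\sim{\rm Exp}(1)$, and let $S_0$ be the sum $S$ formed from copies of $Z$. Writing $\cL$ for the law and $\|\cdot\|$ for the total variation norm, put
\[
d(X)=\|\cL(S)-\cL(S_0)\|,\qquad \Delta(X)=\sup_{x\ge0}|\PP(X>x)-e^{-x}| .
\]
We assume that
\be\label{range}
n\ge2,\qquad w>0,\qquad 0<\eps\le(n+w)^{-5}.
\ee
The Erlang case $w=1$ is included. Let $\tau>0$ be the frequency at which the characteristic function of $S_0$ has modulus $\eps$, that is,
\be\label{tau}
(1+\tau^2)^n(1+w^2\tau^2)=\eps^{-2}.
\ee
Set $L=\log(1/\eps)$, $K=\min(n,L)$, $W=\max(1,w)$, $T=W\tau$, and
\[
\rho=\rho(n,w,\eps)=\min\left\{\frac1T,\ \sqrt{\frac{\log(1+1/T)}{K}}\right\}.
\]
The first term is the resolution given by frequencies up to $T$. The second is a gain due to the fact that $X$ lives on a half-line. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and $\asymp$ means equality up to such constants.

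\medskip
{\bf Theorem 1} {\it Under (\ref{range}), there is a non-negative, absolutely continuous $X$ satisfying Cram\'er's condition such that $d(X)\le\eps$ and}
\[
\inf_{\lambda>0}\ \sup_{x\ge0}|\PP(X>x)-e^{-\lambda x}|\ \ge\ c\rho .
\]

To state the converse, let $w_n=(9n/8)^{4/(3n+3)}$. Then $1<w_n\le3/2$ and $w_n\to1$. Put $\kappa=L^{4/(n+1)}$ if $1<w<w_n$, and $\kappa=1$ otherwise. Note that $\kappa\le C$ whenever $L\le e^n$.

\medskip
{\bf Theorem 2} {\it Under (\ref{range}), every non-negative $X$ with $d(X)\le\eps$ satisfies $\Delta(X)\le C\kappa\rho$.}

\medskip
Hence $\omega=\sup\{\Delta(X):X\ge0,\ d(X)\le\eps\}$ lies between $c\rho$ and $C\kappa\rho$. Here are some special cases.

\medskip
{\bf Corollary 1} {\it Assume (\ref{range}).

(i) With constants depending only on $w$,
\[
\omega\asymp\left\{
\begin{array}{ll}
\sqrt{\log(2n/L)/L}, & \eps\ge e^{-n},\\[2pt]
n^{-1/2}\,\eps^{1/(2n+2)}, & n^{-n-1}\le\eps\le e^{-n},\\[2pt]
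\eps^{1/(n+1)}, & \eps\le n^{-n-1}\ \mbox{and}\ w\notin(1,w_n).
\end{array}\right.
\]

(ii) If $w=\sqrt n$ and $\eps\ge e^{-n}$, then $\omega\asymp L^{-3/4}$.}

\medskip
The EME distribution is used for cell cycle times, with many fast stages and one slow stage (\cite{G16}, \cite{YFM}). Suppose that $m$ independent copies of $S$ are observed. Let $\delta_m$ be the infimum of those $\delta$ for which some test of $X\sim{\rm Exp}(1)$ against $\{X\ge0:\Delta(X)\ge\delta\}$ has both error probabilities at most $1/5$.

\medskip
{\bf Corollary 2} {\it Let $n\ge2$ and $w>0$. If $m\ge(n+w)^5$, then $\delta_m\ge c\rho(n,w,1/m)$. If $(n+w)^{25}\le m\le e^n$, then $\delta_m\asymp\rho(n,w,1/m)$, and the Kolmogorov--Smirnov test for $S$ attains this order.}

\medskip
Thus, for fixed $w$, fixed small $\delta$ and large $n$, detecting every deviation of size $\delta$ takes $n^{\Theta(\delta^{-2})}$ observations.

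Section 2 contains four lemmas, and Section 3 the proofs of the main results. In Section 4 we show that Theorem 2 needs some restriction on $\eps$.

\section{Auxiliary results}

Write $N=n+1$, $\mu_1=\cdots=\mu_n=1$ and $\mu_N=w$. The Laplace transform (LT) of $S_0$ is $R(t)=\prod_i(1+\mu_it)^{-1}$. Let $\cE=\cL(Z)$. For a signed measure $\gamma$, let $\gamma_b$ be its image under $x\mapsto bx$, and $D\gamma$ its distributional derivative.

By (\ref{range}), both $n$ and $W$ are at most $\eps^{-1/5}$. Hence (\ref{tau}) gives $2L\le\frac32n\log(1+\tau^2)+\frac25L$, and so
\be\label{B1}
L\le n\log(1+\tau^2)\le2L .
\ee
Consequently $n^{-1/2}\le T\le1/\eps$. Since also $\max(2,\log n)\le K\le1/\eps$, we have
\be\label{B2}
\eps/2\le\rho\le C .
\ee

The first lemma inserts an atom into $\cE$ without changing its first $k$ moments. Lemmas 1 and 3 are in the spirit of the Chebyshev--Markov--Stieltjes theory of the moment problem \cite{Ak}.

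\medskip
{\bf Lemma 1} {\it Let $k\ge1$ be an integer and $0<A\le k$. There is a signed measure $\nu$ on $[0,A]$, consisting of an atom of mass
\[
\beta=c\min(A,\sqrt A)/k
\]
at a point $x_0>0$ and a density bounded in absolute value by $e^{-x}$, such that $\|\nu\|\le A/k$ and $\int x^j\,d\nu=0$ for $0\le j\le k$. In particular, $\cE+\nu$ is a probability measure.}

\medskip
{\bf Proof.} Let $x_0=\min(1,A/2)$, $J=\lceil2A\rceil$ and
\[
Q(x)=\frac{x}{x_0}\left(\frac{A-x}{A-x_0}\right)^{J+1}.
\]
Then $Q(x_0)=1$ and $\deg Q\le4k$. On $[0,A]$ we have $(1-x/A)^J\le e^{-2x}$ and $(x/x_0)e^{-x}\le2$. Also $(1-x_0/A)^{-J-1}\le e^{2x_0(J+1)/A}\le e^6$. Therefore
\be\label{Q}
0\le Q\le C,\qquad
\frac{Q(x)}{\sqrt{x(A-x)}}\le\frac{Ce^{-x}}{\sqrt{Ax_0}}\le\frac{Ce^{-x}}{\min(A,\sqrt A)} .
\ee
Let $F_M$ be the Fej\'er kernel with Fourier multipliers $(1-|j|/M)_+$. The de la Vall\'ee Poussin kernel $V=2F_{10k}-F_{5k}$ reproduces trigonometric polynomials of degree at most $5k$, and it satisfies $|V|\le5k$ and $\int_{-\pi}^\pi|V|\le3$. Substitute $x=A\sin^2(\theta/2)$, $0\le\theta\le\pi$, with $\theta_0$ corresponding to $x_0$. Then $d\theta=dx/\sqrt{x(A-x)}$. For every polynomial $P$ of degree at most $k$,
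\[
P(x_0)=\int_0^\pi P(x)Q(x)\,[V(\theta-\theta_0)+V(\theta+\theta_0)]\,d\theta=:\int_0^AP(x)f(x)\,dx .
\]
By (\ref{Q}), $\int|f|\le C$ and $|f(x)|\le Cke^{-x}/\min(A,\sqrt A)$. Take for $\nu$ the atom of mass $\beta$ at $x_0$ minus the measure with density $\beta f$, with $c$ small enough. \hfill$\square$

\medskip
{\bf Lemma 2} {\it (i) Let $\nu$ be as in Lemma 1, $0\le j\le k$ and $0<b\le W$. If $\gamma$ and $D^j\gamma$ are finite signed measures, then
\[
\|\nu_b*\gamma\|\le\|\nu\|\,\frac{(WA)^j}{j!}\,\|D^j\gamma\| .
\]

(ii) $\|D\cE_b\|=2/b$, and $\|D^j\cE^{*M}\|\le(8j/M)^{j/2}$ for $1\le j\le M$.}

\medskip
{\bf Proof.} (i) For $j\ge1$, the function $I(x)=\int_{[0,x]}(x-y)^{j-1}\nu_b(dy)/(j-1)!$ vanishes outside $[0,bA]$ by the moment conditions. Its $L^1$ norm is at most $\|\nu\|(bA)^j/j!$, and $\nu_b*\gamma=I*D^j\gamma$.

(ii) The derivative of a unimodal density has norm equal to twice its maximum. This gives the first claim and, by Stirling's formula, $\|D\cE^{*l}\|\le2/\sqrt l$. Apply one derivative to each of $j$ factors $\cE^{*l}$, where $l=\lfloor M/j\rfloor\ge M/(2j)$. \hfill$\square$

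\medskip
The next lemma is useful even for very short intervals of frequencies, where Esseen's inequality gives nothing.

\medskip
{\bf Lemma 3} {\it Let $X\ge0$ have LT $\Phi$, and let $U,H>0$. If $|\Phi(iu)-(1+iu)^{-1}|\le2e^{-2H}$ for $|u|\le U$, then}
\[
\Delta(X)\le C\left(\sqrt{\frac{\log(1+1/U)}{H}}+\frac1H\right).
\]

{\bf Proof.} The function $\Phi(t)-(1+t)^{-1}$ is bounded by $2$ in the right half-plane. The segment $[-iU,iU]$ has harmonic measure at least $1/2$ from each $t\in(0,U]$. By the two-constants theorem,
\be\label{real}
|\Phi(t)-(1+t)^{-1}|\le2e^{-H},\qquad 0\le t\le U .
\ee
Let $q=\max(1,1/(12U))$ and $k=\lfloor H/(2\log(12q))\rfloor$. If $k=0$, the claim follows from $\Delta\le1$. Otherwise put $b=\min(U/k,1/2)$ and
\[
Y=q(1-e^{-bX}),\qquad Y_0=q(1-e^{-bZ}).
\]
Since $e^{-H}\le(12q)^{-2k}$, the binomial theorem and (\ref{real}) give
\be\label{mom}
|\EE Y^j-\EE Y_0^j|\le2(2q)^ke^{-H}\le2\cdot72^{-k},\qquad 0\le j\le k .
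\ee
If $q=1$, then $Y,Y_0<1$. If $q>1$, then $Y_0\le Z/(12k)$, so $\EE Y_0^k\le12^{-k}$. In both cases, by (\ref{mom}),
\be\label{tail}
\EE[Y^k;Y\ge1]\le2\cdot12^{-k},\qquad \EE[Y_0^k;Y_0\ge1]\le12^{-k}.
\ee
Define $\Theta\in[0,\pi]$ by $\sin^2(\Theta/2)=\min(Y,1)$, and define $\Theta_0$ likewise. Then $\cos j\Theta$ is a shifted Chebyshev polynomial in $\min(Y,1)$. The absolute values of its coefficients add up to at most $(3+\sqrt8)^j\le6^j$. Hence (\ref{mom}) and (\ref{tail}) imply
\be\label{cos}
|\EE\cos j\Theta-\EE\cos j\Theta_0|\le C2^{-k},\qquad 0\le j\le k .
\ee
If $\sin^2(\theta/2)=y=q(1-e^{-bx})$, then $dy/d\theta\le\sqrt y\le\sqrt{qbx}$ and $dy/dx=qbe^{-bx}$. So on $(0,\pi)$ the variable $\Theta_0$ has a density not exceeding $\sqrt{x/(qb)}\,e^{-(1-b)x}\le(qb)^{-1/2}$. Its mass at $\pi$ is at most $12^{-k}$.

We now use Selberg's polynomials (\cite{Mo}, Chapter 1). For $0\le\theta<\pi$ there are even trigonometric polynomials $P^\pm$ of degree at most $k$ with $P^-\le{\bf 1}_{[-\theta,\theta]}\le P^+$ on $[-\pi,\pi]$ and $\int_{-\pi}^\pi(P^+-P^-)=4\pi/(k+1)$. Their coefficients are therefore bounded by $C$. By (\ref{cos}),
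\[
|\PP(\Theta\le\theta)-\PP(\Theta_0\le\theta)|\le\EE(P^+-P^-)(\Theta_0)+Ck2^{-k}\le\frac{C}{k\sqrt{qb}}+\frac Ck .
\]
This bounds $|\PP(X>x)-e^{-x}|$ when $q(1-e^{-bx})<1$, and (\ref{tail}) covers the remaining $x$. Thus $\Delta(X)\le C(kqU)^{-1/2}+C/k$. If $U\le1$, then $qU\ge1/12$ and $k\ge cH/\log(1+1/U)$. If $U>1$, then $q=1$ and $k\ge cH$. The claim follows in both cases. \hfill$\square$

\medskip
The last lemma replaces Cram\'er's condition by a truncation. Its tail estimate is the first-passage argument of Hoffmann-J{\o}rgensen \cite{HJ}.

\medskip
{\bf Lemma 4} {\it Assume (\ref{range}), with $\eps$ below a suitable absolute constant. Let $X\ge0$ and $d(X)\le\eps$. Put
\[
a=2n+2WL,\qquad r=\frac{WL}{40a},\qquad X'=\min(X,a/W),\qquad G(t)=(1+t)\,\EE e^{-tX'} .
\]

(i) $\Delta(X)\le\Delta(X')+3\eps$, and $|G^n(t)G(wt)-1|\le10n\eps/|R(t)|$ for $\re t\ge0$.

(ii) In the disc $|t|\le r$ we have $G=e^h$, where $h$ is analytic and $|h(t)|\le32n\eps^{3/4}|t|/r$.}

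\medskip
{\bf Proof.} (i) Since $\EE e^{S_0/(2W)}\le2e^{n/W}$, we have
\be\label{chern}
\PP(S_0>x)\le2e^{(n-x/2)/W}.
\ee
Thus $\PP(S_0>a)\le2\eps$ and $\PP(X>a/W)\le\PP(S>a)\le3\eps$. If $S'$ is the sum formed from copies of $X'$, it follows that $\|\cL(S')-\cL(S_0)\|\le\eps+6N\eps\le10n\eps$. This proves (i), because $G^n(t)G(wt)=\EE e^{-tS'}/R(t)$.

(ii) The summands of $S'$ lie in $[0,a]$. Stopping when the partial sums first exceed $2(j-1)a$, we get $\PP(S'>2ja)\le\PP(S'>2(j-1)a)\,\PP(S'>a)$ for $j\ge2$. Hence $\PP(S'>2ja)\le(3\eps)^j$ for $j\ge1$. By (\ref{chern}), the same holds for $S_0$. For complex $t$ with $|t|\le L/(20a)=2r/W$, therefore,
\[
|\EE e^{-tS'}-R(t)|\le10n\eps e^{2a|t|}+2\sum_{j\ge1}(3\eps)^je^{2(j+1)a|t|}\le16n\eps e^{4a|t|}.
\]
Also $1/|R(t)|\le e^{a|t|}$. So $|G^n(t)G(wt)-1|\le16n\eps^{3/4}\le1/2$ in this disc. Consequently the entire function $G$ has no zeros in $|t|\le2r$. Its logarithm $h(t)=\sum_{j\ge1}h_jt^j$ satisfies $|nh(t)+h(wt)|\le32n\eps^{3/4}$ for $|t|\le2r/W$. Cauchy's estimate gives $(n+w^j)|h_j|\le32n\eps^{3/4}(W/2r)^j$. Since $n+w^j\ge W^j$, summation over $j$ proves (ii). \hfill$\square$

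\section{Proofs of the main results}

\subsection{Proof of Theorem 1}

We first find a law $\cF$ for which $d\le\eps/2$ and which has an atom of mass at least $c\rho$. Below, $\alpha\in(0,1/2)$ is a small absolute constant.

\medskip
{\it Case $\tau\ge1$.} Apply Lemma 1 with $k=N$ and $A=\alpha N/T$, and let $\cF=\cE+\nu$. Then $\|\nu\|\le\alpha/T$. Expand $\cL(S)-\cL(S_0)$ into terms indexed by the non-empty sets $I\subset\{1,\ldots,N\}$. The term indexed by $I$ is the convolution of $\nu_{\mu_i}$, $i\in I$, and $\cE_{\mu_i}$, $i\notin I$.

Let $J=\{i\notin I:\mu_i\tau\ge1\}$ and $j=|J|$, so that $|I|+j\ge n$. Use Lemma 2 to place one derivative on each factor indexed by $J$. The norm of the term is at most
\[
\left(\frac\alpha T\right)^{|I|}\frac{(\alpha N/\tau)^j}{j!}\prod_{i\in J}\frac2{\mu_i}
\ \le\ e^N(2\alpha)^n\prod_{i=1}^N\min\left(1,\frac1{\mu_i\tau}\right)
\ \le\ (\sqrt2\,e)^N(2\alpha)^n\eps .
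\]
Here we used $N^j/j!\le e^N$, $1/T\le\min(1,1/(\mu_i\tau))$ and (\ref{tau}). There are fewer than $2^N$ terms, so $d\le\eps/2$ for small $\alpha$.

The atom has mass at least $c\min\{1/T,(nT)^{-1/2}\}$. This is at least $c\rho$, since $K\ge n/3$ by (\ref{B1}) and $\log(1+1/T)\le1/T$.

\medskip
{\it Case $\tau<1$.} Now (\ref{B1}) gives $K=L\le n\tau^2$. Put
\[
\ell=\log(e^8+1/T),\quad k=\lceil2L/\ell\rceil,\quad T_1=\max(1,T),\quad A=\alpha k/T_1,\quad M=\lceil n/4\rceil .
\]
Then $k\le\lceil L/4\rceil\le\min(L,M)$ and $M\le n/2$. Take $\nu$ from Lemma 1. For $b\le W$, Lemma 2 gives
\be\label{small}
\|\nu_b*\cE^{*M}\|\le\frac{(WA)^k}{k!}\left(\frac{32k}{n}\right)^{k/2}\le\left(\frac{16\alpha T}{T_1}\right)^k\le e^{-\ell k}\le\eps^2 .
\ee
The third inequality holds for small $\alpha$, because $T/T_1\le(e^8+1)e^{-\ell}$.

Let $\sigma=e^{-6}$ and $\cF=\cE+\sigma\nu=(1-\sigma)\cE+\sigma(\cE+\nu)$. Replacing the summands one at a time, we obtain
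\[
\cL(S)-\cL(S_0)=\sigma\sum_{i=1}^N\nu_{\mu_i}*\gamma^{(i)} .
\]
Each $\gamma^{(i)}$ is a convolution of probability measures, at least $n-1$ of which equal $\cF$ or $\cE$. Expand each factor $\cF$ as the above mixture. The components of $\gamma^{(i)}$ containing fewer than $M$ factors $\cE$ have total weight at most $2^n\sigma^{n-M}\le e^{-2n}\le\eps^2$. Together with (\ref{small}) and $\|\nu\|\le1$, this yields $d\le2N\sigma\eps^2\le\eps/2$.

The atom has mass at least $c\min\{1/T_1,(kT_1)^{-1/2}\}$. Since $1/T\le\sqrt n$, we have $\ell\le CL$, and so $k\le CL/\ell$. Moreover $\ell/T_1\ge\log(1+1/T)$, and $1/T_1\ge c\rho$ by (\ref{B2}). The mass is thus again at least $c\rho$.

\medskip
It remains to smooth the atom. Let $X$ be a variable with law $\cF$ plus an independent variable uniform on $[0,\zeta]$. Then $X$ is absolutely continuous, and it satisfies Cram\'er's condition because $\cF=\cE$ beyond $A$. Since
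\be\label{shift}
\|\cL(S_0+y)-\cL(S_0)\|\le2y,\qquad y\ge0,
\ee
we have $d(X)\le\eps/2+2(n+w)\zeta$. The interval $(x_0,x_0+\zeta]$ has probability at least $c\rho$ under $X$, and at most $\zeta/x_0$ under any exponential law. Taking $\zeta$ small completes the proof. \hfill$\square$

\subsection{Proof of Theorem 2}

By (\ref{B2}), we may assume that $\eps$ is below any given absolute constant. We use the notation of Lemma 4, and note that
\be\label{r}
\tfrac1{160}\min(1,WL/n)\le r\le\tfrac1{80}.
\ee
We will find a large $U$ for which
\be\label{goal}
\max_{0\le u\le U}|G(iu)-1|\le2e^{-cK},\qquad
\int_0^U\frac{|G(iu)-1|}{u\sqrt{1+u^2}}\,du\le\frac CU .
\ee
Let $\tau_0\ge14$ be an absolute constant, to be fixed in Case 2. The constants in Case 1 may depend on it.

\medskip
{\it Case 1: $\tau\le\tau_0$.} We prove (\ref{goal}) with $U\ge c\min(T,T^2)$. By (\ref{B1}), $L\ge cn\tau^2$, so $r\ge c\min(1,W\tau^2)$. If $w\le1$, take $U=r$ and apply Lemma 4(ii).

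If $w>1$, let $u_1=\min(r,\sqrt{L/(2N)})$ and $U=wu_1$. Then $U\ge c\min(w,T^2,T)\ge c\min(T,T^2)$. For $0\le u\le u_1$ we have $1/|R(iu)|\le we^{Nu^2/2}\le\eps^{-9/20}$. Lemma 4 therefore gives
\[
|G^n(iu)G(iwu)-1|\le10\eps^{1/3},\qquad |nh(iu)|\le32n^2\eps^{3/4}\le32\eps^{1/3}.
\]
Hence $|G(iu)-1|\le C\eps^{1/3}$ on $[0,U]$, which implies the first part of (\ref{goal}). Using Lemma 4(ii) on $[0,r]$, we bound the integral by
\[
C\eps^{1/3}(1+\log(1/r))\le C\eps^{1/3}L\le C\eps^{1/5}\le C/w\le C/U .
\]

\medskip
{\it Case 2: $\tau>\tau_0$.} Here $K=n\le L$ by (\ref{B1}), and $r\ge1/160$. Put $s=\tau/14$ and
\[
p=n\ \mbox{ if }w\le1,\qquad p=N/2\ \mbox{ if }1<w<w_n,\qquad p=3N/4\ \mbox{ if }w\ge w_n .
\]
In all cases $p\ge N/2\ge3/2$. Let $B$ be the segment $[-is,is]$ if $w\le1$, and the half-disc $\{\re t\ge0,\ |t|\le s\}$ if $w>1$.

By (\ref{tau}), for $t\in B$ the ratio $\eps/|R(t)|$ is at most $((1+|t|)/\tau)^n$ if $w\le1$, and at most $((1+|t|)/\tau)^N$ if $w>1$. Since $20n\le7^n$ and $7(1+s)\le\tau$, Lemma 4(i) gives $|G^n(t)G(wt)-1|\le\frac12(7(1+|t|)/\tau)^p\le\frac12$ on $B$. Thus $h=\log G$ extends continuously to $WB$, and
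\be\label{rec}
|nh(t)+h(wt)|\le\left(\frac{7(1+|t|)}{\tau}\right)^p,\qquad t\in B .
\ee
We claim that, for an absolute constant $C_1\ge11$ not depending on $\tau_0$,
\be\label{claim}
|h(iu)|\le\left(\frac{C_1\kappa(1+u/W)}{\tau}\right)^p,\qquad 0\le u\le T/42 .
\ee

(a) Let $w\le1$. By (\ref{rec}), $(n-1)\max_{0\le v\le u}|h(iv)|\le(7(1+u)/\tau)^p$ for $u\le s$. This gives (\ref{claim}).

(b) Let $w\ge w_n$, that is, $n/w^p\le8/9$. Put $v=u/w\le s$, and let $J\ge1$ be the least integer with $u/w^J\le r$. If $J\ge2$, then $w^{J-2}<v/r$. So in any case $n^J\le n^2(1+v/r)^p$. Iterate (\ref{rec}) $J$ times and apply Lemma 4(ii), noting that $\eps^{3/4}\le\tau^{-p}$. We obtain
\begin{eqnarray*}
|h(iu)|&\le&32n^{J+1}\tau^{-p}+\sum_{j=0}^{J-1}n^j\left(\frac{7(1+v/w^j)}{\tau}\right)^p\\
&\le&32n^{J+1}\tau^{-p}+(14/\tau)^p(n^J+9v^p).
\end{eqnarray*}
Since $n^3\le C^p$ and $r\ge1/160$, this gives (\ref{claim}).

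(c) Let $1<w<w_n$. Then $w\le3/2$ and $w^p\le(9n/8)^{2/3}\le0.9n$. We first need a crude bound on $h$. On $wB$ we have $\re h\le\log(1+|t|)\le\log\tau$. By (\ref{rec}), it follows that $|\re h|\le\log\tau$ on $B$. Hence $|h'|=|G'/G|\le2a\tau^2$ on $B$.

For $0<x\le s/4$ and $|u|\le s/2$, the disc of radius $x$ about $x+iu$ lies in $B$. The gradient estimate for bounded harmonic functions gives $|h'(x+iu)|\le2x^{-1}\log\tau$. Integrate $h'$ from $s/4$, where $h$ is real, to $s/4+iu$, and then to $iu$, using the smaller of the two bounds. Since $a\le5L$ and $\log\tau\le L$, we get
\[
|h(iu)|\le C\log\tau\,\log(a\tau)\le CL^2=C\kappa^p,\qquad 0\le u\le s/2 .
\]
Now let $\Lambda$ be the maximum of $|h(iu)|/(1+u)^p$ over $[0,s/2]$. If it is attained at some $u\ge s/3$, then $\Lambda\le C(42\kappa/\tau)^p$. Otherwise it is attained at a point with $wu\le s/2$. In that case (\ref{rec}) gives $n\Lambda\le(7/\tau)^p+w^p\Lambda$, so that $\Lambda\le5(7/\tau)^p$. As $s/2\ge T/42$, this proves (\ref{claim}).

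\medskip
Take $U=T/(4C_1\kappa)$. By (\ref{B1}), $\kappa\le C(\log\tau)^{4/3}$. We can therefore fix $\tau_0\ge4C_1^{3/2}$ so large that $U\ge W$ whenever $\tau>\tau_0$. Then (\ref{claim}) gives
\[
|h(iu)|\le\left(\frac{W+u}{4U}\right)^p\le2^{-p},\qquad 0\le u\le U,
\]
which implies the first part of (\ref{goal}). Splitting the integral at $r$ and $W$, we bound it by
\[
Cn\eps^{3/4}+C\left(\frac W{2U}\right)^p+C\int_W^U\left(\frac u{2U}\right)^p\frac{du}{u^2}.
\]
Each term is at most $C/U$. For the last one this follows from $p\ge3/2$. For the first, $n\eps^{3/4}\le\eps^{11/20}\le1/T$: use $\eps\le\tau^{-2}$ if $w\le1$, and use $\eps^{1/3}\le1/\tau$ and $\eps^{1/5}\le1/W$ if $w>1$. For the middle term, the bound is clear if $w<w_n$. If $w\ge w_n$, then $\kappa=1$ and $W^5\le1/\eps\le W(2\tau)^N$, whence
\[
W\left(\frac W{2U}\right)^p\le(2\tau)^{N/4}\left(\frac{2C_1}\tau\right)^{3N/4}=\left(\frac{4C_1^{3/2}}{\tau}\right)^{N/2}\le\frac C\tau .
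\]
So the middle term is at most $C/T$. This proves (\ref{goal}) in Case 2.

\medskip
{\it Conclusion.} The characteristic functions of $X'$ and $Z$ at $\pm u$ differ in modulus by $|G(iu)-1|/\sqrt{1+u^2}$. Esseen's smoothing inequality (\cite{Fe}, Section XVI.3) bounds $\Delta(X')$ by a constant times the sum of $1/U$ and the integral in (\ref{goal}). Combining it with Lemma 3, we obtain
\[
\Delta(X')\le C\min\left\{\frac1U,\ \sqrt{\frac{\log(1+1/U)}K}+\frac1K\right\}\le C\min\left\{\frac1U,\ \sqrt{\frac{\log(1+1/U)}K}\right\}.
\]
The second inequality holds because the square root is at least $c/\max(U,K)$.

If $T\ge1$, then $U\ge cT/\kappa$, and the right-hand side is at most $C\kappa\rho$. If $T<1$, we are in Case 1 and $U\ge cT^2$. Then $\log(1+1/U)\le C\log(1+1/T)$, and $\rho$ equals the second term in its definition, so $\Delta(X')\le C\rho$. Lemma 4(i) and (\ref{B2}) complete the proof. \hfill$\square$

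\subsection{Proofs of the corollaries}

{\bf Proof of Corollary 1.} If $L\le n$, then (\ref{B1}) gives $\tau\asymp\sqrt{L/n}$. If $L\ge n$, then $\tau\ge1$, and (\ref{tau}) gives $\min(1,w)\tau^N\le1/\eps\le W(2\tau)^N$. Also $\kappa\le C$ when $L\le N\log n$. Substitution into $\rho$ yields all the formulas. \hfill$\square$

\medskip
{\bf Proof of Corollary 2.} Take $X$ from Theorem 1 with $\eps=1/m$. The laws of the two samples differ in norm by at most $1$. Hence the two error probabilities of any test add up to at least $1/2$, and $\delta_m\ge c\rho$.

For the upper bound, (\ref{B2}) allows us to assume that $m$ exceeds any given absolute constant. Reject when the empirical distribution function is farther than $2/\sqrt m$ from that of $S_0$. By the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Ma}, this test errs with probability at most $2e^{-8}$ under the hypothesis. The same bound holds whenever the Kolmogorov distance between $S$ and $S_0$ exceeds $\xi=4/\sqrt m$. So it suffices to show that $\Delta(X)\le C\rho(n,w,1/m)$ when this distance is at most $\xi$.

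Let $\zeta=m^{-1/4}$, and let $\tilde X=X+V$, where $V$ is independent of $X$ and uniform on $[0,\zeta]$. Adding one copy of $V$ to $S$ and to $S_0$ gives two densities that differ by at most $2\xi/\zeta$. By (\ref{chern}), their combined mass beyond $2n+2W\log m+1$ is at most $\xi+4/m$. Adding the other copies does not increase the norm of the difference. Together with (\ref{shift}), this gives
\[
d(\tilde X)\le C(n+w)\,m^{-1/4}\log m\le m^{-1/5}\le(n+w)^{-5}.
\]
Since $\log m\le n$, we have $\kappa\le C$, and (\ref{B1}) gives $\rho(n,w,m^{-1/5})\asymp\rho(n,w,1/m)$. By Theorem 2 and (\ref{B2}), $\Delta(X)\le\Delta(\tilde X)+\zeta\le C\rho(n,w,1/m)$. \hfill$\square$

\section{Concluding remarks}

Theorem 1 sets a limit on every quantitative version of (\ref{char}) and on every test that sees only the total time. For fixed $w$ and large $n$, a stage may differ from all exponential laws by a fixed amount while the total is within $n^{-k}$ of the EME law. Corollary 2 shows that, in its range, no test built on the characterization can improve the separation rate of the Kolmogorov--Smirnov test.

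We have not tried to optimize the exponent $5$ in (\ref{range}), but Theorem 2 needs some restriction of this kind. The reason is that rare long delays in the fast stages can imitate the slow stage. Let $w=n^2$ and $X=Z/2+wY$, where $Y$ is independent of $Z$ and has the compound Poisson LT $((1+t/2)/(1+t))^{1/n}$. Then $\PP(Y=0)=2^{-1/n}$. On the event $Y_{n+1}=0$,
\[
S=\tfrac12(Z_1+\cdots+Z_n)+w\left(Y_1+\cdots+Y_n+\tfrac12Z_{n+1}\right),
\]
and the last bracket is ${\rm Exp}(1)$. Hence $d(X)\le(2\log2)/n+n/w\le3/n$. On the other hand, $x=\log2$ shows that $\Delta(X)\ge1/4-1/n$, whereas the formula for $\rho$ with $\eps=3/n$ gives $O(1/n)$.

One gap remains within the range (\ref{range}). We do not know whether the factor $\kappa$ can be removed for $1<w<w_n$. It matters only when $\eps<\exp(-e^n)$.

\end{document}
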